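# A Short Proof of the Iteration Bound for Multivariate SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Joachims (2005) showed that Support Vector Machines for multivariate performance measures can be trained in polynomial time. The theorem behind this result states that the training algorithm adds at most $\max\{2L/\epsilon,\ 8Cn^2R^2L/\epsilon^2\}$ constraints. We prove it by arranging the weight vectors of a run in a closed cycle. Every edge of the cycle is long, while the squared edge lengths sum to at most $2CL$. The proof needs no dual program, line search, or recurrence, and it improves the term $2L/\epsilon$ to $1$.

## 1. Introduction

Performance measures such as the $F_1$-score depend on all predictions for a sample jointly. To optimize them, the multivariate SVM of Joachims (2005) imposes one constraint for each labeling of the training set. It is tractable because its training algorithm generates only polynomially many of these constraints. This is Theorem 2 of that paper, where it is adapted from Tsochantaridis et al. (2004) without a separate proof. How much machinery does it require?

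Existing analyses of such algorithms follow three routes. The first passes to the dual program and bounds the gain from each new constraint by a line search (Tsochantaridis et al., 2004). Adding a recurrence for the remaining gap improves the rate to $O(1/\epsilon)$ (Smola et al., 2007; Joachims et al., 2009). The second route simplifies this by identifying the algorithm with a fully corrective Frank-Wolfe method on the dual and invoking the convergence theory of that method (Lacoste-Julien et al., 2013). The third stays in the primal and is closest to ours. Chung et al. (2017) obtain a bound of the same form for a related SVM, using first-order optimality and a case analysis of the slacks. Work on bundle methods bounds the gap by the length of the last step and combines this with strong convexity to get a recurrence (Liang & Monteiro, 2021; Liang & Chen, 2024).

These proofs all estimate the progress of an objective in each iteration. We instead join the last iterate back to the first and take a single sum around the resulting cycle. The two elementary inequalities that enter the sum are known, and Section 5 gives their sources. The contribution is the cycle, which turns them directly into the theorem with its exact constant.

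## 2. The Multivariate Training Problem

Let $\mathbf x_1,\dots,\mathbf x_n$ be feature vectors with labels $\bar y\in\{-1,+1\}^n$. Let $\bar{\mathcal Y}\subseteq\{-1,+1\}^n$ be any non-empty set of admissible label vectors, and let $\Delta(\bar z,\bar y)\ge0$ be any loss. For a label vector $\bar z=(z_1,\dots,z_n)$, write

$$\Psi(\bar z)=\sum_{i=1}^n z_i\mathbf x_i,\qquad \ell(\bar z,\mathbf w)=\Delta(\bar z,\bar y)+\mathbf w^T[\Psi(\bar z)-\Psi(\bar y)].$$

For a given $C>0$, training means solving the following quadratic program.

**Optimization Problem 1.** (Multivariate SVM)

$$\min_{\mathbf w,\ \xi\ge0}\ \tfrac12\|\mathbf w\|^2+C\xi\qquad\text{s.t.}\quad\forall\bar z\in\bar{\mathcal Y}:\ \ell(\bar z,\mathbf w)\le\xi$$

Joachims omits the constraint for $\bar z=\bar y$, which reads $\xi\ge0$ when $\Delta(\bar y,\bar y)=0$. We do not require $\bar y\in\bar{\mathcal Y}$, so both conventions are covered.

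Put $R=\max_i\|\mathbf x_i\|$ and $L=\max_{\bar z\in\bar{\mathcal Y}}\Delta(\bar z,\bar y)$. Then $\|\Psi(\bar z)\|\le nR$ for every label vector, and the pair $(\mathbf w,\xi)=(\mathbf 0,L)$ satisfies all constraints.

## 3. Efficiency of the Algorithm

The algorithm maintains a working set $\mathcal C$ of constraints, together with the optimal pair $(\mathbf w,\xi)$ for that set.

> **Algorithm 1** Training the multivariate SVM to precision $\epsilon>0$.
>
> 1. Start with $\mathcal C=\emptyset$ and $(\mathbf w,\xi)=(\mathbf 0,0)$.
> 2. Choose $\bar z\in\bar{\mathcal Y}$ maximizing $\ell(\bar z,\mathbf w)$, breaking ties arbitrarily.
> 3. If $\ell(\bar z,\mathbf w)\le\xi+\epsilon$, return $\mathbf w$.
> 4. Add $\bar z$ to $\mathcal C$. Let $(\mathbf w,\xi)$ solve Optimization Problem 1 with $\mathcal C$ in place of $\bar{\mathcal Y}$, and go to step 2.

Here $\xi$ is the slack of the working set, as in Tsochantaridis et al. (2004). The pseudocode in Joachims (2005) computes $\xi$ from the new label vector instead. That is a misprint, since no constraint would then ever be added.

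On termination, $(\mathbf w,\xi+\epsilon)$ satisfies all constraints. Its objective value is within $C\epsilon$ of the optimum, because $(\mathbf w,\xi)$ solves a relaxation. It remains to count the iterations.

**Theorem 1.** *If $L\le\epsilon$, Algorithm 1 stops without adding a constraint. Otherwise it stops after adding at most*

$$\max\left\{1,\ \frac{8Cn^2R^2L}{\epsilon^2}\right\}\tag{1}$$

*constraints. In particular, it never adds more than $\max\{2L/\epsilon,\ 8Cn^2R^2L/\epsilon^2\}$.*

*Proof.* Let iteration $t$ start from $(\mathbf w_t,\xi_t)$ and choose $\bar z_t$, with violation $v_t=\ell(\bar z_t,\mathbf w_t)-\xi_t$. The first claim holds because $v_1=L$. Now suppose that each of the first $T\ge2$ iterations adds a constraint.

*Any two weight vectors are far apart.* Let $s<t\le T$. We have $\ell(\bar z_s,\mathbf w_t)\le\xi_t$ because $\bar z_s$ is already in the working set, and $\ell(\bar z_t,\mathbf w_s)\le\ell(\bar z_s,\mathbf w_s)$ because $\bar z_s$ was a maximizer. Hence

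$$\begin{aligned}
\epsilon<v_t&\le[\ell(\bar z_t,\mathbf w_t)-\ell(\bar z_s,\mathbf w_t)]-[\ell(\bar z_t,\mathbf w_s)-\ell(\bar z_s,\mathbf w_s)]\\
&=(\mathbf w_t-\mathbf w_s)^T[\Psi(\bar z_t)-\Psi(\bar z_s)]\ \le\ 2nR\,\|\mathbf w_t-\mathbf w_s\|.
\end{aligned}\tag{2}$$

*Their squared distances around a cycle have a small sum.* If $(\mathbf w,\xi)$ is feasible for the convex program solved by $(\mathbf w_t,\xi_t)$, the derivative of the objective from $(\mathbf w_t,\xi_t)$ towards $(\mathbf w,\xi)$ is non-negative. That is,

$$\mathbf w_t^T(\mathbf w_t-\mathbf w)\le C(\xi-\xi_t).\tag{3}$$

Close the cycle by redefining $(\mathbf w_{T+1},\xi_{T+1})=(\mathbf 0,L)$, so that $\mathbf w_{T+1}=\mathbf w_1$. The working set only grows and $(\mathbf 0,L)$ satisfies all constraints, so (3) applies to $(\mathbf w,\xi)=(\mathbf w_{t+1},\xi_{t+1})$ for every $t\le T$. Expanding the squares and using $\mathbf w_{T+1}=\mathbf w_1$ gives

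$$\frac12\sum_{t=1}^T\|\mathbf w_t-\mathbf w_{t+1}\|^2=\sum_{t=1}^T\mathbf w_t^T(\mathbf w_t-\mathbf w_{t+1})\le C(\xi_{T+1}-\xi_1)=CL.\tag{4}$$

Inequality (2) holds for all $T$ edges of the cycle, including the one from $\mathbf w_T$ to $\mathbf w_1$. Therefore $T\epsilon^2<(2nR)^2\cdot2CL=8Cn^2R^2L$. □

The constant $8$ in (1) cannot be lowered. Take $n\ge3$ positive examples with $\mathbf x_i=1\in\mathbb R$, admit all label vectors, and let the loss be $0$ for $\bar y$ and $1$ otherwise. Set $C=1/(4n^2)$ and $\epsilon=1-2/n$. The first iteration may choose the all-negative vector, which gives $(\mathbf w_2,\xi_2)=(1/(2n),0)$. A vector with one negative entry then has violation $1-1/n>\epsilon$. So at least two constraints are added, while (1) equals $2/\epsilon^2$, which tends to $2$ as $n\to\infty$.

By Theorem 1, the convex quadratic programs in step 4 have polynomially many constraints. Such programs with rational data are solvable in polynomial time (Kozlov et al., 1979). Training therefore takes time polynomial in the input size, $C$, $R$, $L$, and $1/\epsilon$ whenever step 2 takes polynomial time. For completeness, we recall how Joachims (2005) carries out that step.

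### 3.1. Contingency Table Losses

Let $a$ and $b$ count the positive and the negative examples that $\bar z$ labels $+1$. Suppose that the loss and the admissibility of $\bar z$ can be computed from $(a,b)$ in polynomial time. For fixed $(a,b)$, only $\sum_i z_i\mathbf w^T\mathbf x_i$ remains to be maximized. This is done by giving the label $+1$ to the $a$ positive and the $b$ negative examples with the highest scores $\mathbf w^T\mathbf x_i$. Step 2 thus reduces to comparing $O(n^2)$ candidates.

### 3.2. The ROCArea Loss

Replace the sample by the differences $\mathbf x_i-\mathbf x_j$ with $y_i=+1$ and $y_j=-1$, all labeled $+1$, and let the loss count the entries $z_{ij}=-1$. There are at most $n^2/4$ differences, each of norm at most $2R$, so Theorem 1 again gives a polynomial bound. Step 2 maximizes each term $\frac12(1-z_{ij})+z_{ij}\mathbf w^T(\mathbf x_i-\mathbf x_j)$ separately, by taking $z_{ij}=+1$ exactly when $\mathbf w^T\mathbf x_i-\frac12\ge\mathbf w^T\mathbf x_j$. Sorting these $n$ shifted scores and scanning them once yields the row and column sums of $(z_{ij})$, which determine $\Psi$ and $\Delta$.

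## 4. The Cycle Argument Also Gives the $1/\epsilon$ Rate

Theorem 1 is now proved, but the earlier analyses also reach the rate $O(1/\epsilon)$. The simpler argument recovers this rate too. Since (2) holds for all pairs of iterations, we can form a cycle from any subset of them.

**Theorem 2.** *Algorithm 1 adds at most $1+32Cn^2R^2/\epsilon$ constraints.*

*Proof.* Put $K=4Cn^2R^2$, and consider an iteration $t\ge2$ that adds a constraint. Since $\ell(\bar z,\mathbf 0)\le\ell(\bar z,\mathbf w_t)+2nR\|\mathbf w_t\|$, we may use the pair $(\mathbf 0,\ \xi_t+2nR\|\mathbf w_t\|)$ in (3). This gives $\|\mathbf w_t\|\le2CnR$, and then (2) with $s=1$ gives $v_t\le K$.

Fix $\theta\ge\epsilon$, and let $2\le t_1<\dots<t_k$ be the iterations after the first whose violations lie in $(\theta,2\theta]$. We claim that $k\le4K/\theta$. For $k\le1$ this follows from $v_t\le K$.

For $k\ge2$, pass through the pairs $(\mathbf w_{t_j},\xi_{t_j})$ in order and finish at $(\mathbf w_{t_1},\ \xi_{t_1}+v_{t_1})$. This last pair satisfies all constraints, because $\bar z_{t_1}$ is a maximizer. Summing (3) as in (4) bounds the sum of the squared edge lengths by $2Cv_{t_1}\le4C\theta$. Applying (2) to each edge gives $k\theta^2<(2nR)^2\cdot4C\theta=4K\theta$, as claimed.

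Summing over $\theta=\epsilon,2\epsilon,4\epsilon,\dots$ shows that at most $8K/\epsilon$ constraints are added after the first. □

## 5. Comparison with Earlier Proofs

The separation of cutting-plane iterates goes back to the convergence proof of Kelley (1960). For consecutive iterates, (2) is essentially the Lipschitz case of Lemma 3.2(a) of Liang and Chen (2024). Inequality (3) is ordinary first-order optimality, and Chung et al. (2017, Lemma 6) use it for consecutive working sets. Comparing long steps with a bounded sum of squares, and grouping iterations by the size of the gap, are familiar from the level method (Lemaréchal et al., 1995). Sums of gradient inequalities around a cycle are classical in the form of cyclic monotonicity (Rockafellar, 1966). We are not aware of an earlier use of a closed cycle to count constraints.

Table 1 lists the steps of the earlier proofs that are no longer needed.

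*Table 1. Steps that the proof of Theorem 1 avoids.*

| Analysis | Steps avoided |
|---|---|
| Tsochantaridis et al. (2004) | Deriving the dual, relating it to the primal, and optimizing a clipped step size |
| Lacoste-Julien et al. (2013) | Deriving the dual, bounding its curvature, and proving convergence of the Frank-Wolfe gap |
| Chung et al. (2017) | Showing that the new constraint is active, a scalar minimization lemma, and three cases for the slack |
| Liang & Chen (2024) | Tracking the best iterate, solving a gap recurrence, and bounding the initial gap |

The closing edge has two effects. It cancels the boundary terms in (4), and it supplies one edge for each of the $T$ constraints. An open path through the same iterates has only $T-1$ edges and leaves an additive $1$ that the stated theorem does not allow.

Our proof uses that there is a single slack variable and that step 2 finds a most violated constraint. Both hold in the theorem of Joachims (2005). Some of the analyses in Table 1 also cover several slacks or approximate maximization, which we do not treat.

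## 6. Conclusions

The iteration bound for multivariate SVMs follows from the separation of the iterates and one sum of optimality conditions around a cycle. The argument applies to every non-negative loss and every admissible set of label vectors. It slightly strengthens the original bound and, applied to subsets of the iterations, recovers the known $O(1/\epsilon)$ rate.
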